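# Learning a Stable Matching at the Optimal Rate, Paying for the Envy-Set Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In many two-sided markets the agents must learn their utilities from noisy samples, while the preferences of the other side (the arms) are known. Hosseini, Roy and Zhang found the arm-optimal stable matching $\underline m$ with probability $1-\alpha$ from $\tilde O(|ES(\underline m)|\Delta^{-2}\log\frac1\alpha)$ samples, where $ES$ is the envy-set and $\Delta$ is the minimum gap. We first turn this product into a sum. With $N$ agents and utilities in $[0,1]$, the same guarantee needs only $\tilde O((|ES(\underline m)|+N\log\frac1\alpha)\Delta^{-2})$ samples.

Our main result is a polynomial-time algorithm that competes with every stable matching $m$ at once. Its expected cost is nearly the optimal cost of verifying $m$, plus a search cost that is a sum over the envy-set of $m$ alone. It attains the exact optimal constant as $\alpha\to0$ in every Gaussian market without ties. We also prove that the search cost is necessary in the worst case, up to logarithmic factors.

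## 1 Introduction

A matching of agents to arms is *stable* if no agent and arm would both rather be together. When preferences are known, the Deferred Acceptance (DA) algorithm of Gale and Shapley (1962) finds such a matching. On a labor platform, however, a worker may discover the value of a job only by trying it. This raises the question of how many trials stability requires.

Hosseini, Roy and Zhang (2024) posed this question and introduced AE arm-DA, which runs arm-proposing DA and decides each comparison by sampling. Their main theorem says that, with probability $1-\alpha$, it returns $\underline m$ after
$$\tilde O\big(|ES(\underline m)|\,\Delta^{-2}\log(1/\alpha)\big)\tag{1}$$
samples. With $N$ agents and $K$ arms, the envy-set can contain almost $NK$ pairs, and (1) pays for each at the smallest gap and at full confidence. The bound is also tied to one stable matching, which may be a needlessly expensive target.

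**Example 1.** Take two agents and three arms. Arm $b_1$ prefers $a_1$, arm $b_2$ prefers $a_2$, and the list of $b_3$ is arbitrary. For a small $\zeta>0$, let the utilities for $(b_1,b_2,b_3)$ be
$$a_1:(\zeta,1,0),\qquad a_2:(2,1,0).$$
Then $\underline m=\{(a_1,b_1),(a_2,b_2)\}$. To confirm that it is stable, $a_1$ must separate $b_1$ from $b_3$, which takes order $\zeta^{-2}\log(1/\alpha)$ samples. The matching $\{(a_1,b_2),(a_2,b_1)\}$ is also stable, and $O(\log(1/\alpha))$ samples confirm this.

**Our contributions.** We first strengthen (1) while keeping its output and its probability guarantee (Theorem 1). The gain is polynomial in the market size when the envy-set is large and $\alpha$ is small.

We then assign to each stable matching $m$ a *verification time* $T(m)$ and a *search cost* $S(m)$. These satisfy $T(\underline m)\le14N\Delta^{-2}$ and $S(\underline m)\le2|ES(\underline m)|\Delta^{-2}$. Our main theorem (Theorem 2) gives, for any $\eta\in(0,1]$, a polynomial-time algorithm with expected sample complexity
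$$\min_m\Big\{(1+\eta)\,T(m)\log(1/\alpha)+\tilde O\big(S(m)/\eta^3\big)\Big\}.\tag{2}$$
The constant $T^*=\min_mT(m)$ is optimal in every Gaussian market without ties (Corollary 1). The second term cannot be removed (Theorem 3).

Two observations lead to (2). The exact verification time is submodular, so it can be minimized efficiently. Submodularity also limits how far the minimization explores: it samples beyond the envy-set of $m$ only at a cost that $T(m)$ can absorb.

| Algorithm | Scope | Samples |
|---|---|---|
| AE arm-DA (Hosseini et al.) | returns $\underline m$ | $\tilde O(R\Delta^{-2}\log\frac1\alpha)$ |
| Anchored Top-Two (Pagare et al.) | unique stable matching | $(T^*+o(1))\log\frac1\alpha$ |
| Sticky Track-and-Stop (Degenne and Koolen) | generic optimization over all answers | $(T^*+o(1))\log\frac1\alpha$ |
| **Theorem 1** | returns $\underline m$ | $\tilde O(R\Delta^{-2}+(R+A\Delta^{-2})\log\frac1\alpha)$ |
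| **Theorem 2** | any number of stable matchings, polynomial time | bound (2), for every $\alpha$ |

*Table 1: Here $R=|ES(\underline m)|$, and $A\le\min\{N,R\}$ is the number of agents that appear in $ES(\underline m)$.*

### 1.1 Related Works

**Pure exploration in matching markets.** Besides Hosseini et al. (2024), the closest work is by Pagare, Bandyopadhyay and Juneja (2025). They attain the constant $T(m)$ asymptotically when $m$ is the only stable matching. They identify the optimization over stable matchings as the obstacle in general markets.

Basu (2025) replaced $\Delta$ in regret bounds by an admissible gap, whose one-sided analogue is the largest margin of a stable matching. Athanasopoulos, George and Dimitrakakis (2025, 2026) identify the agent-optimal matching by sampling whole matchings. Their later paper truncates pairwise gaps at an admissible gap. Our $S(m)$ uses the same kind of truncation, but only on one envy-set. Bampis et al. (2024) study noiseless queries.

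**Problems with several correct answers.** Degenne and Koolen (2019) determined the optimal asymptotic constant for general problems of this kind. Poiani, Bernasconi and Celli (2025) analyzed their algorithm at finite confidence. In our setting that algorithm explores all $NK$ pairs and optimizes over exponentially many answers. The value $T^*$ is therefore known. What is new is to attain it in polynomial time, with an overhead governed by a single envy-set.

**Techniques.** Backtracking through noisy comparisons is due to Feige et al. (1994), and the separation of search from verification follows Karnin (2016). Cut and submodular objectives on stable matchings, for known preferences, appear in Irving, Leather and Gusfield (1987), Faenza, Foussoul and He (2025), and Sheng and Yokoi (2026). The idea of repeatedly solving a relaxation and expanding its boundary comes from local flow algorithms (Orecchia and Zhu, 2014; Veldt, Gleich and Mahoney, 2016).

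## 2 Preliminary

**Problem setup.** There are $N$ agents and $K\ge N$ arms. Each arm $b$ has a known strict order $\succ_b$ on the agents and prefers any agent to being unmatched. Its *list* consists of the pairs $(a,b)$ in this order. A *prefix set* is a set of pairs that meets every list in a prefix.

Each pair $e=(a,b)$ has an unknown utility $\mu_e$. Sampling $e$ returns an independent reward $Z$ with $\mathbb E\,e^{x(Z-\mu_e)}\le e^{x^2/2}$ for all real $x$. We write $\tau$ for the total number of samples. A *Gaussian market* has normal rewards of variance one. Let
$$\Delta_{a,b}=\min_{b'\ne b}|\mu_{a,b}-\mu_{a,b'}|,\qquad \Delta=\min\{1,\min_e\Delta_e\}.$$
The notation $\tilde O$ hides powers of the logarithms of $NK$, of the relevant inverse gap, of $1/\eta$ and of $\log(1/\alpha)$. Throughout, $\alpha\le1/2$.

**Stable matching.** A matching $m$ gives each agent a different arm. Let $E(m)=\{(a,b):a\succ_bm(b)\}$. The *envy-set* $ES(m)$ consists of $E(m)$ and the pairs $(a,m(a))$ of the agents that appear in $E(m)$.

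The *gap* of $(a,b)\in E(m)$ is $g_m(a,b)=\mu_{a,m(a)}-\mu_{a,b}$. The *margin* $\gamma(m)$ is the smallest gap, and $m$ is stable when $\gamma(m)\ge0$. If $K=N$ and the arms have distinct first choices, no sampling is needed. We exclude this case, so $E(m)$ is never empty.

We use the following classical facts about strict preferences (Gusfield and Irving, 1989, Chapter 1).

- **(F1)** All stable matchings match the same participants, and the proposals of DA do not depend on their order. Both statements also hold when only some pairs are acceptable.
- **(F2)** Arm-proposing DA makes exactly the proposals $E(\underline m)\cup\underline m$, and $E(\underline m)\subseteq E(m)$ for every stable $m$.
- **(F3)** If $(a,p)$ belongs to some stable matching, then for every stable $m$ we have $(a,p)\in E(m)$ if and only if $m(a)\succ_ap$.

**Complexity measures.** For positive gaps $g_1,\dots,g_k$, let
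$$t(g_1,\dots,g_k)=\min\Big\{\sum_{j=0}^kw_j:\ w>0,\ \frac1{w_0}+\frac1{w_j}\le\frac{g_j^2}2\ \text{ for }1\le j\le k\Big\},$$
and let $t=0$ when $k=0$. This function does not decrease when a gap is lowered or a new gap is appended.

**Definition 1.** For a matching $m$ with $\gamma(m)>0$, let
$$T(m)=\sum_at\big((g_m(a,b))_{b:(a,b)\in E(m)}\big),\qquad S(m)=\sum_{e\in ES(m)}\Big(1+\frac1{\max\{\gamma(m),\Delta_e\}^2}\Big).$$

The choice $w_j=4/g_j^2$ and $w_0=\max_{j\ge1}w_j$ gives $t\le8\sum_jg_j^{-2}$. Hence $T(m)\le8S(m)$. Without ties, the $j$th smallest gap of an agent is at least $j\Delta$. With $R$ and $A$ as in Table 1, this gives
$$T(\underline m)\le14A\Delta^{-2},\qquad S(\underline m)\le2R\Delta^{-2}.\tag{3}$$

## 3 Backtracking Arm-Proposing DA

We begin with the task in (1), and assume in this section that there are no ties. Call a prefix set *genuine* if it is the set of proposals made so far in some execution of arm-proposing DA. The standard test for an exposed rotation shows that this property depends only on the two best proposals of each agent.

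**Lemma 1.** *Let $P$ be a prefix set, and let $M$ consist of each agent's best pair in $P$. Then $P$ is genuine if and only if:*

1. *every pair of $M$ is the last pair of its arm in $P$;*
2. *the partial map $a\mapsto M(b)$, where $(a,b)$ is the second-best pair of $a$ in $P$, has no cycle.*

*Proof.* The first condition is necessary because a best proposal is never rejected. Assume it holds, and consider the market in which only the pairs of $P$ are acceptable. There $M$ is the agent-optimal stable matching. Arm-proposing DA makes every proposal in $P$ exactly when it ends in $M$, that is, when $M$ is the only stable matching.

If the map has a cycle, move its agents to their second choices. Each arm they leave receives an agent it prefers, so the new matching is stable.

Conversely, suppose $M'$ is stable and $M'(a)\ne M(a)$. By (F1), $a$ has a second choice $b\succeq_aM'(a)$. Stability gives $M'(b)\succeq_ba$. So $b$ is also matched in $M$, and $a\succ_bM(b)$ by the first condition. Thus agent $M(b)$ changes partner as well. The map sends the set of agents who change partner into itself, so it has a cycle. ∎

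We use two routines with a confidence parameter $\delta$. Both apply action elimination (Even-Dar, Mannor and Mansour, 2006) to fresh samples. The surviving arms are sampled equally often, and an arm is dropped when its confidence interval lies below another. The radius after $s$ samples is $\sqrt{2\log(8NKs^2/\delta)/s}$.

- **Check**$(P)$ runs elimination twice per agent to find her best and second-best pairs, and then applies Lemma 1.
- **Advance**$(P)$ resumes DA from the best pairs found by Check, and runs elimination for each comparison.

Each routine uses at most $2NK$ sample sequences, so all its intervals contain their means with probability at least $1-\delta$. Put $\kappa_\delta=\log(NK/(\delta\Delta))$. On that event all answers are correct, and an arm with gap $g$ is dropped after $1+O(\kappa_\delta/g^2)$ samples. One comparison then costs $O(\kappa_\delta\Delta^{-2})$. Since an agent's $j$th gap is at least $j\Delta$, checking a genuine set costs $O(V\kappa_\delta)$, where $V=R+A\Delta^{-2}$.

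> **Algorithm 1: Walk$(B,n)$.** Start with a stack containing $\emptyset$. Repeat the following $n$ times with $\delta=1/20$, and then return the most frequent entry of the stack.
> 1. Run Check on the top entry $P$, using at most $B$ samples.
> 2. If Check rejects or does not finish, pop $P$.
> 3. Otherwise run Advance$(P)$ for at most $B$ samples. Push the union of $P$ and the newly answered proposals.

**Theorem 1.** *There is an algorithm, knowing neither $\Delta$ nor $R$, that with probability at least $1-\alpha$ returns $\underline m$ after*
$$\tilde O\Big(\frac R{\Delta^2}+\Big(R+\frac A{\Delta^2}\Big)\log\frac1\alpha\Big)$$
*samples. For utilities in $[0,1]$ this is $\tilde O\big((R+A\log\frac1\alpha)/\Delta^2\big)$.*

*Proof.* Let $P^*=E(\underline m)\cup\underline m$ and $D=R/(V\Delta^2)$. Suppose $B\ge CV\kappa_{1/20}$ for a large constant $C$, and $n\ge4D+50\log(2/\alpha)$. We claim that Walk returns $P^*$ with probability at least $1-\alpha/2$.

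Call a step *sound* if all its intervals contain their means. Given the past, this has probability at least $0.9$. A sound step pops a top entry that is not genuine. On a genuine top entry it pushes a genuine set, which is either $P^*$ or the result of at least $V\Delta^2$ further comparisons. Each such comparison adds a pair of $ES(\underline m)$, and the stack entries are nested. Hence at most $D$ of the entries pushed by sound steps differ from $P^*$.

Let $u$ and $v$ count the current entries pushed by sound and unsound steps respectively. A sound step raises $u-v$ by one, and any other step lowers it by at most one. By Hoeffding's inequality, with probability at least $1-e^{-n/50}$ we end with $u-v\ge0.6n>2D+1$. Then at least $u-D$ entries equal $P^*$ and at most $v+D+1$ do not. This proves the claim.

Now, for $r=1,2,\dots$ and $k=0,\dots,r$, run Walk$(2^k,2^{r-k})$. Check its output with $\delta=\alpha4^{-r}/2$ and at most $2^r$ samples. If Check accepts and every arm is held or has exhausted its list, return the held pairs.

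With probability at least $1-\alpha/2$, all intervals in these outer checks contain their means, and then only $\underline m$ can be returned. For some $r$ with $2^r=\tilde O(VD+V\log(1/\alpha))$, one walk meets the conditions of the claim and the outer check has enough samples for $P^*$. Round $r$ costs at most $3(r+1)2^r$, which gives the bound.

Finally, utilities in $[0,1]$ force $\Delta\le1/(K-1)$, so $R\le AK\le2A\Delta^{-2}$. ∎

## 4 A Local Search over Stable Matchings

We now look for a stable matching that is cheap to verify. Ties in the utilities are allowed from here on. The search has four parameters: a guessed margin $\gamma>0$, an accuracy $\epsilon\le1/30$, a confidence level $\ell\ge1$, and a weight $\theta>0$ on the verification time.

### 4.1 Reading a Pair

Each pair $e$ has an interval $I_e=[L_e,U_e]$, initially the whole line. After the $s$th sample of $e$, we intersect $I_e$ with the interval of radius $\sqrt{2\ell/s}$ around the sample mean. The search aborts if an interval becomes empty. The intervals are *valid* if each contains its mean.

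Two pairs of the same agent are *resolved* if
$$\max\{|I_e|,|I_{e'}|\}\le\epsilon\max\{\gamma,\operatorname{dist}(I_e,I_{e'})\}.$$
Resolved pairs stay resolved, because intervals only shrink.

We keep a set $P$ of *read* pairs. A *step* on an unread pair $e$ does one of two things:

- If $e$ is resolved against all read pairs of its agent, it adds $e$ to $P$.
- Otherwise it picks such a read pair $e'$ that is not resolved against $e$, and samples whichever of the two has the wider interval. This sample is *charged* to $e$.

Let $c_e$ be the number of samples charged to $e$. A sample is counted when it is requested, before the interval is updated.

Each agent orders her read pairs by $U_e$, with ties broken by index. In this section $\succ_a$ denotes that order. It never changes: two read pairs either have disjoint intervals, or both have width at most $\epsilon\gamma$ and are never sampled again.

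**Lemma 2.** *While the intervals are valid, $c_e\le2+648\,\ell\,\epsilon^{-2}\max\{\gamma,\Delta_e\}^{-2}$ for every pair $e$.*

The proof is in the Appendix.

### 4.2 An Optimistic Relaxation

The search maintains a matching $M$, which starts at the outcome $M_0$ of DA and only improves for the agents. A read pair $(a,b)$ is called

- *held* if it belongs or has ever belonged to $M$;
- *pending* if $b\succ_aM(a)$;
- *void* otherwise.

Held pairs stay held and void pairs stay void. A prefix set $X$ *reaches* a pair if it contains all earlier pairs of that list. In the next definition, $X$ is a guess for the read part of $E(m)$.

**Definition 2.** A prefix set $X\subseteq P$ is *admissible* if:

- **(A1)** it contains $E(M_0)$, and does not contain the whole list of any arm matched in $M_0$;
- **(A2)** it contains every void pair that it reaches;
- **(A3)** it contains a held pair $(a,p)$ whenever it reaches a read pair $(a,b)$ with $b\succ_ap$;
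- **(A4)** it contains a held pair $(a,p)$ whenever it contains a pair $(a,b)$ with $U_{a,p}-L_{a,b}<\gamma$.

Let $p_a(X)$ be the $\succ_a$-lowest arm $p$ such that $(a,p)$ is held and lies outside $X$, if there is one. The *optimistic verification time* is
$$\Phi(X)=\sum_{a:\ p_a(X)\text{ exists}}t\big((U_{a,p_a(X)}-L_{a,b})_{b:(a,b)\in X}\big).$$
By (A4), every gap in this expression is at least $\gamma$. Let $c(X)$ be the total charge of the pairs reached by $X$, and let $o(X)$ be the number of unread pairs reached by $X$.

> **Algorithm 2: Search$(\gamma,\epsilon,\ell,\theta)$.**
> 1. Run arm-proposing DA, taking steps on each proposal until it is read and then answering it. Set $M=M_0$ to the outcome.
> 2. For each pending pair $(a,b)$, draw an arrow from arm $b$ to arm $M(a)$. While the arrows contain a cycle, rematch each arm on the cycle along its pending pair and redraw the arrows.
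> 3. Find an admissible $Y$ that minimizes $\theta\Phi(Y)+c(Y)+o(Y)$. Abort if no set is admissible.
> 4. If $o(Y)=0$, return $Y$ and the assignment $\hat m(a)=p_a(Y)$. Otherwise take one step on an unread pair reached by $Y$, and go to Line 2.

Line 2 is the usual elimination of rotations. A *completion* extends the agents' current orders to strict orders on all arms. Since the orders never change, the whole run so far is consistent with any completion.

**Lemma 3.** *After Line 1, $P$ is always a prefix set containing $E(M)\cup M$, and only the last read pair of a list can be pending. In every completion, $M_0$ is the arm-optimal stable matching, $M$ is stable, and no stable matching contains a void pair.*

*Proof.* The claims about $P$, $M_0$ and $M$ hold at the end of Line 1. We check that they persist.

No admissibility condition forces a pending pair into $Y$. If $Y$ contained a pending pair with a successor on its list, removing it would lower $o$ without raising $\Phi$ or $c$. So Line 4 never takes a step beyond a pending pair.

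Suppose Line 2 changes $M'$ into $M''$. The agents involved improve and the arms involved move down their lists. Every pair $(a,b)\in E(M'')\setminus E(M')$ was read and was not pending, so
$$b\preceq_aM'(a).\tag{4}$$
Thus $M''$ is stable.

Finally, suppose a void pair $(a,b)$ belongs to a stable matching. By (F2) and (F3), $b\succ_aM_0(a)$. Hence $M'(a)\prec_ab\prec_aM''(a)$ for two consecutive values $M',M''$ of $M$. By (F3), $(a,b)\in E(M'')\setminus E(M')$, which contradicts (4). ∎

The following property of $t$, proved in the Appendix, makes Line 3 tractable.

**Lemma 4.** *Let $\mathbf g'$ be obtained from a vector $\mathbf g$ of positive gaps by adding $\delta\ge0$ to every entry and then appending any positive gaps. For every $x>0$,*
$$t(\mathbf g',x+\delta)-t(\mathbf g')\le t(\mathbf g,x)-t(\mathbf g).$$

**Lemma 5.** *Admissible sets are closed under union and intersection. On this family $\Phi$ is submodular, and $c$ and $o$ are modular.*

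*Proof.* A prefix set reaches a pair exactly when the pair is first on its list or its predecessor is in the set. So $c$ and $o$ are modular. It also follows that every admissibility condition has one of the forms "$e\in X$", "$e\notin X$" or "$e\in X\Rightarrow e'\in X$". This gives closure.

Fix an agent $a$, and let $\Phi_a$ be her term in $\Phi$. By (A3), her held pairs in an admissible set form a lower segment of her held pairs. Take admissible $X,X'$ with $p_a(X)\preceq_ap_a(X')$, where a missing value counts as highest. Then $p_a(X\cap X')=p_a(X)$ and $p_a(X\cup X')=p_a(X')$. We must show
$$\Phi_a(X\cup X')-\Phi_a(X')\le\Phi_a(X)-\Phi_a(X\cap X').$$
If $p_a(X')$ is missing, the left side is zero and the right side is nonnegative. Otherwise, add the pairs of $a$ in $X\setminus X'$ one at a time to both $X'$ and $X\cap X'$. Lemma 4, with $\delta=U_{a,p_a(X')}-U_{a,p_a(X)}$, compares the increments. ∎

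A submodular function on a family defined by such implications can be minimized with polynomially many evaluations and arithmetic operations (Schrijver, 2000). Evaluating $t$ is a one-dimensional convex minimization, which we count as one operation.

### 4.3 Sample Complexity of the Search

**Lemma 6.** *Let $m$ be any matching with $\gamma(m)\ge\gamma$, and put*
$$W=\sum_{e\in ES(m)}\big(3+648\,\ell\,\epsilon^{-2}\max\{\gamma,\Delta_e\}^{-2}\big).$$
*While the intervals are valid, Search does not abort and requests at most $\theta T(m)+W$ samples. If they remain valid, it returns a matching $\hat m$ with $E(\hat m)=Y$ and $\theta\Phi(Y)\le\theta T(m)+W$. Moreover,*
$$g_{\hat m}(a,b)\ge(1-2\epsilon)(U_{a,\hat m(a)}-L_{a,b})\quad\text{for all }(a,b)\in Y.\tag{5}$$

*Proof.* Two read pairs of an agent whose means differ by at least $\gamma$ have disjoint intervals, so they are ordered correctly. Complete each order by putting $m(a)$ first if it is unread, and all other unread arms last. Then $m$ is stable in this completion.

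**Charges inside the envy-set.** By (F2), Line 1 charges only pairs of $E(m)\cup m$. If agent $a$ does not appear in $E(m)$, then $(a,m(a))$ is her only proposal in Line 1, and it is read at no charge. Lemma 2 therefore gives
$$\sum_{e\in E(m)\cup m}c_e+|E(m)|\le W.\tag{6}$$
This proves the sample bound during Line 1.

**The relaxation is optimistic.** After Line 1, let $X_m=E(m)\cap P$. It reaches only pairs of $E(m)\cup m$. Condition (A1) follows from (F1) and (F2), and (A2) follows from Lemma 3. In (A3) we have $m(a)\succeq_ab\succ_ap$, so (F3) gives $(a,p)\in E(m)$.

Now let $(a,p)$ be held and outside $X_m$. By (F3), $M(a)\succeq_ap\succeq_am(a)$. Applying (F3) to $M$ shows that $(a,m(a))\in E(M)\cup M$, so this pair is read. Hence $U_{a,p}\ge U_{a,m(a)}\ge\mu_{a,m(a)}$. For every $(a,b)\in X_m$ we obtain
$$U_{a,p}-L_{a,b}\ge g_m(a,b)\ge\gamma.$$
So (A4) holds, $X_m$ is admissible, and $\Phi(X_m)\le T(m)$.

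Every unread pair reached by $X_m$ has a predecessor in $E(m)$. Thus (6) gives $c(X_m)+o(X_m)\le W$, and the minimum in Line 3 is at most $\theta T(m)+W$.

**Charges outside the envy-set.** We claim that every admissible $X$ always satisfies
$$z(X):=\theta\Phi(X)-\sum_{e\text{ not reached by }X}c_e\ \ge\ 0.\tag{7}$$
This holds after Line 1, when every admissible set reaches every charged pair.

Suppose Line 4 is about to charge a sample to $e$. This lowers $z(X)$, by one, only if $X$ does not reach $e$. The function $z$ is submodular, and $Y$ minimizes $z+o$. For such an $X$ we therefore have
$$z(X)\ \ge\ z(X\cup Y)+z(X\cap Y)-z(Y)\ \ge\ 0+o(Y)-o(X\cap Y)\ \ge\ 1.$$
The last inequality holds because $Y$ reaches the unread pair $e$ and $X\cap Y$ does not. So the charge preserves (7).

The other possible changes are that an interval shrinks, a pair becomes read, or a cycle is rematched. Let $X$ be admissible after such a change, and let $X^-$ be its restriction to the previously read pairs. Every old condition is still in force, so $X^-$ was admissible before the change. The two sets reach the same charged pairs.

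If $p_a(X^-)$ existed, it equals $p_a(X)$, because newly held pairs rank above older ones. The old gaps of $a$ have not grown, and new gaps may have been appended. So the new $\Phi(X)$ is at least the old $\Phi(X^-)$, and (7) persists.

Applying (7) to $X_m$ and using (6) bounds the total number of samples by $\theta T(m)+W$. Every step takes a sample or reads a new pair, so the search terminates.

**The output.** Suppose $o(Y)=0$. For each arm matched in $M_0$, consider its first pair $(a,b)$ outside $Y$, which exists by (A1). This pair is read, and it is not void by (A2).

Suppose it is pending. Then (A3) puts $(a,M(a))$ in $Y$. The first pair outside $Y$ of arm $M(a)$ thus lies beyond all held pairs of that arm, so it is pending too. Repeating this argument produces a cycle of arrows, which Line 2 has excluded.

All these $N$ pairs are therefore held. By (A3), their agents are distinct and each pair equals $(a,p_a(Y))$. The lists of the unmatched arms lie in $Y$ by (A1). So $\hat m$ is a matching with $E(\hat m)=Y$. This part of the argument does not use validity.

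Finally, let $(a,b)\in Y$ and $G=U_{a,\hat m(a)}-L_{a,b}\ge\gamma$. The two intervals are at distance at most $G$ and the pairs are resolved. Both widths are thus at most $\epsilon G$, which gives (5). ∎

## 5 A Search-and-Test Algorithm

The full algorithm takes an error probability $\alpha$, a slack $\eta\in(0,1]$, and a probability $\beta\le1/2$ of exceeding the sample bound. Put $\epsilon=\eta/30$. In round $r$ let
$$\lambda_r=\frac{r+1}\epsilon,\qquad \ell_r=\log\frac{8^rNK}\beta,\qquad h_r=\log\frac{2^r}\alpha,\qquad \Lambda_r=\big(\sqrt{h_r}+\sqrt{\ell_r}\big)^2.$$

The *test* of an output $\hat m$ of Search is defined as follows. For each agent, take weights $w_e$ that attain $t$ for the gaps on the right side of (5), with $w_0$ assigned to $(a,\hat m(a))$. Draw $s_e=\lceil\Lambda_rw_e\rceil$ fresh samples of each $e\in ES(\hat m)$, and let $\hat\mu_e$ be their mean. Accept if every $(a,b)\in E(\hat m)$ satisfies
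$$\hat\mu_{a,\hat m(a)}-\hat\mu_{a,b}>\sigma_{a,b}\sqrt{2h_r},\qquad\text{where }\ \sigma_{a,b}^2=\frac1{s_{a,\hat m(a)}}+\frac1{s_{a,b}}.$$

> **Algorithm 3: Search-and-Test.** For $r=1,2,\dots$:
> 1. For $k=0,\dots,r$, run Search$(2^{-k},\epsilon,\ell_r,\Lambda_r/\lambda_r)$ on fresh samples. Abandon a run if it requests more than $2^r/\lambda_r$ samples.
> 2. Among the outputs, if any, choose one whose test needs the fewest samples.
> 3. If that test needs at most $2^r$ samples, run it. If it accepts, return the matching.

### 5.1 Sample Complexity

**Theorem 2.** *Algorithm 3 returns an unstable matching with probability at most $\alpha$. With probability at least $1-\beta$, simultaneously for all matchings $m$ with $\gamma(m)>0$,*
$$\tau\le(1+\eta)\,T(m)\log\frac1\alpha+C\,\frac{S(m)}{\eta^3}\,\Gamma\Big(\Gamma+\log\frac1\beta\Big),$$
*where $C$ is an absolute constant and $\Gamma=\log\big(NK\,S(m)\,\eta^{-1}\log\frac1{\alpha\beta}\big)$. The same bound holds for $\mathbb E\tau$. The expected number of operations is polynomial in $N$, $K$ and this bound.*

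*Proof.* **Correctness.** Condition on everything before a test. If $\hat m$ is unstable, fix one pair with a negative gap. Its empirical difference is subgaussian with variance proxy $\sigma_{a,b}^2$, so it passes with probability at most $e^{-h_r}=\alpha2^{-r}$. Summing over $r$ gives $\alpha$.

**Good rounds.** Call a round *good* if all its intervals stay valid and its test, if run, accepts. Call it *bad* otherwise. With valid intervals, (5) gives
$$g_{\hat m}(a,b)\ge\sigma_{a,b}\sqrt{2\Lambda_r}=\sigma_{a,b}\big(\sqrt{2h_r}+\sqrt{2\ell_r}\big).$$
Each comparison of the test then fails with probability at most $e^{-\ell_r}$. A union bound over runs, pairs and sample counts shows that round $r$, if played, is bad with probability at most
$$(r+1)NK\frac{2^r}{\lambda_r}\cdot2e^{-\ell_r}+NKe^{-\ell_r}\le\beta4^{-r}.$$

**Cost of a good round.** Fix $m$, and let $k\ge0$ be the least integer with $2^{-k}\le\gamma(m)$. The pair that attains the margin has $\Delta_e\le\gamma(m)$, so $2^k\le1+\gamma(m)^{-2}\le S(m)$. For $\gamma=2^{-k}$, the quantity $W$ of Lemma 6 is at most $W_r=2600\,\ell_r\epsilon^{-2}S(m)$. Define the increasing sequence
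$$F_r=\Lambda_rT(m)+\lambda_rW_r.$$

Consider a good round with $2^r\ge F_r$. Then $k\le r$, and by Lemma 6 run $k$ finishes within $F_r/\lambda_r$ samples with $\Lambda_r\Phi(Y)\le F_r$. Every pair of its $ES(\hat m)$ is resolved against another pair, so it was sampled during the run. The size of its test is therefore at most
$$\frac{\Lambda_r\Phi(Y)}{(1-2\epsilon)^2}+|ES(\hat m)|\le\frac{F_r}{(1-2\epsilon)^2}+\frac{F_r}{\lambda_r}\le(1+6\epsilon)F_r.$$
When $2^r<F_r$, any test that is run is smaller than $F_r$. Hence a test in any good round costs at most $(1+6\epsilon)F_r$. A good round with $2^r\ge2F_r$ is the last round.

**Total cost.** Let $r^*$ be the least index such that $2^r\ge2F_r$ for all $r\ge r^*$. Then $2^{r^*}\le4F_{r^*}$. The searches up to round $r^*$ cost at most $2\epsilon2^{r^*}\le8\epsilon F_{r^*}$. At most one test is ever run in a good round. A round $r+1>r^*$ is played only after a bad round $r$, and it costs at most $3\cdot2^r$. Therefore
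$$\tau\le(1+14\epsilon)F_{r^*}+4\sum_{r\text{ played and bad}}2^r.$$
The last term is zero with probability at least $1-\beta$, and its expectation is at most $4\beta$.

We have $\Lambda_r\le(1+\epsilon)h_r+(1+1/\epsilon)\ell_r\le(1+\epsilon)\log(1/\alpha)+2\ell_r/\epsilon$. Together with $T(m)\le8S(m)$, this gives
$$F_r\le(1+\epsilon)T(m)\log(1/\alpha)+O\big(r\,\ell_r\,S(m)\,\epsilon^{-3}\big).$$
It follows that $r^*=O(\Gamma)$ and $\ell_{r^*}=O(\Gamma+\log(1/\beta))$. Since $(1+14\epsilon)(1+\epsilon)\le1+\eta$, both sample bounds follow.

Each iteration of Search, except the last, takes a sample or reads a new pair. It uses polynomially many operations by Lemma 5. This gives the running time. ∎

**Corollary 1.** *Take $\beta=1/2$ and $\eta=(\log(e/\alpha))^{-1/4}$. In every market without ties,*
$$\limsup_{\alpha\to0}\frac{\mathbb E\tau}{\log(1/\alpha)}\le T^*=\min_{m\text{ stable}}T(m).$$
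*Among algorithms that return a stable matching with probability $1-\alpha$ in all Gaussian markets without ties, none has a smaller constant in any such market.*

*Proof.* The upper bound is immediate from Theorem 2. Theorem 1 of Degenne and Koolen (2019) states that every such algorithm has $\liminf\mathbb E\tau/\log(1/\alpha)\ge1/\mathcal D$, where
$$\mathcal D=\max_{m\text{ stable}}\ \max_w\ \inf_{\nu:\ m\text{ unstable under }\nu}\ \sum_e\frac{w_e(\mu_e-\nu_e)^2}2$$
and $w$ ranges over probability vectors. The infimum equals
$$\min_{(a,b)\in E(m)}\frac{g_m(a,b)^2}{2\,(1/w_{a,m(a)}+1/w_{a,b})}.$$
Rescaling $w$ gives $1/\mathcal D=T^*$. ∎

**Remark 1.** By (3), the choice $\eta=1$, $\beta=\alpha$ and $m=\underline m$ recovers the sample bound (1) for finding a stable matching. With $\beta=1/2$ instead, the expected cost is at most $28A\Delta^{-2}\log(1/\alpha)+\tilde O(R\Delta^{-2})$. In Example 1, the bound of Theorem 2 stays bounded as $\zeta\to0$, whereas (1) diverges. This last gain requires the freedom to return a matching other than $\underline m$.

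### 5.2 A Lower Bound on the Search Cost

One might hope that $\tilde O(T^*\log(1/\alpha))$ samples always suffice. The next theorem shows that this fails by a factor of nearly $N^2$. It matches the second term of Theorem 2, including its dependence on $\beta$, up to logarithmic factors.

**Theorem 3.** *Let $N\ge4$ be a power of two and $K=N+1$. Let $\alpha\le1/10$ and $\beta,\gamma\in(0,1/2]$. Consider any algorithm that errs with probability at most $\alpha$ in all Gaussian markets without ties. There is such a market, with a stable matching $m$ satisfying $T(m)=O(N+\gamma^{-2})$ and $S(m)=O(N^2\gamma^{-2})$, in which*
$$\Pr\Big(\tau>\frac{N^2\log(1/\beta)}{80\gamma^2}\Big)>\beta.$$

*Proof.* We build a long chain of stable matchings, each with one nearly tied envy pair, and then widen one of these gaps. The base of the construction is the familiar exclusive-or market (see Gusfield and Irving, 1989).

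**The chain.** Let $n=N/2$. Take one extra arm and two copies of a market whose agents and arms are labeled $0,\dots,n-1$. A pair $(a,b)$ inside a copy has *level* $a\oplus b$. Let $m_0$ consist of all pairs of level zero.

Go through the triples $(h,a,i)$ in lexicographic order, where $0\le h\le n-2$, the agent $a$ is even, and $i\in\{1,2\}$. For each triple, swap the partners of agents $a$ and $a\oplus h\oplus(h+1)$ in copy $i$. Since $h\oplus(h+1)$ is odd, each agent moves exactly once from level $h$ to level $h+1$. This defines $m_1,\dots,m_J$ with $J=n(n-1)\ge N^2/8$.

Let $x_j\in m_{j-1}$ be the pair given up by the even agent in swap $j$. Let $x_{J+1}\in m_J$ be the pair of agent $0$ in copy $1$. For $1\le j\le J$, let $y_j$ join the agent of $x_{j+1}$ to the arm of $x_j$. These two lie in different copies. The $y_j$ are distinct, because the agent of $x_{j+1}$ determines the agent of $x_j$. Let $y_0$ join the agent of $x_1$ to the extra arm.

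**The markets.** Each arm of a copy lists its pairs in that copy by increasing level, with $y_j$ inserted directly after $x_j$ and all remaining pairs at the end. The list of the extra arm is arbitrary.

A pair inside a copy has its level as its utility. In market $\mu^\pm$, each $y_j$ has utility $\operatorname{level}(x_{j+1})\pm\zeta$, where $0<\zeta<\gamma$. All other utilities are distinct negative integers. Market $\mu^j$ equals $\mu^-$, except that $y_j$ has utility $\operatorname{level}(x_{j+1})-\gamma$.

Each $m_j$ uses at most two consecutive levels, so its envy pairs inside the copies have gaps at least one. Also, $y_i\in E(m_j)$ exactly when $i\le j$. For $i<j$ the agent of $y_i$ has already moved above $x_{i+1}$. Hence $m_j$ is stable in $\mu^-$ and in $\mu^j$, and its only gap below one is that of $y_j$.

In $\mu^j$ that gap is $\gamma$. Each agent has at most two gaps in any interval $[k,k+1)$. So $m_j$ satisfies the stated bounds on $T$ and $S$ in $\mu^j$.

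**No matching is stable in both $\mu^-$ and $\mu^+$.** For $j\ge1$, the agent of $y_j$ holds $x_{j+1}$ in $m_{j-1}$ and prefers it under $\mu^-$, yet $y_j\notin E(m_{j-1})$. By (F3), no stable matching of $\mu^-$ contains $y_j$.

Suppose $m$ is stable in both markets. The extra arm is unmatched by (F1), so $y_0\in E(m)$. If $y_j\in E(m)$ and $j<J$, stability in $\mu^+$ places its agent's partner above $x_{j+1}$ in both markets. Then (F3) in $\mu^-$ gives $x_{j+1}\in E(m)$, and hence $y_{j+1}\in E(m)$. By induction $y_J\in E(m)$. But $y_J$ is its agent's best pair in $\mu^+$, so it blocks $m$.

**Change of measure.** Put $q=J\log(1/\beta)/(10\gamma^2)$, and choose $\zeta$ with $\zeta\sqrt q\le1/10$. Consider the algorithm's first $\lfloor q\rfloor$ samples. By Pinsker's inequality, their laws under $\mu^-$ and $\mu^+$ are within total variation distance $\zeta\sqrt q$. Every output is wrong in one of these markets, so
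$$\Pr\nolimits_{\mu^-}(\tau\le q)\le2\alpha+\zeta\sqrt q\le0.3.$$

Under $\mu^-$, some $y_j$ receives at most $q/J$ of these samples in expectation. The Kullback–Leibler divergence from $\mu^-$ to $\mu^j$ is then at most $\gamma^2q/(2J)=\log(1/\beta)/20$. If $\Pr_{\mu^j}(\tau>q)\le\beta$, data processing would make it at least $\operatorname{kl}(0.7,\beta)\ge\log(1/\beta)/10$, a contradiction. Since $J\ge N^2/8$, the theorem follows. ∎

## 6 Conclusion and Future Work

The expected cost of learning a stable matching splits into verification and search. Verification can be done at the optimal constant in polynomial time, however many stable matchings the market has. Search can be charged to the envy-set of the matching used for comparison.

Several questions remain. Theorem 3 is a worst-case statement, and we do not claim that $S(m)$ is necessary in every market. Its instances have minimum gap smaller than their margin, so it does not decide whether the term $R\Delta^{-2}$ in Theorem 1 is optimal. We have not optimized the logarithmic factors or the power of $\eta$. It would also be interesting to extend the submodular structure to markets in which both sides must learn.

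## Appendix: Technical Lemmas for Section 4

*Proof of Lemma 2.* Put $D=\max\{\gamma,\Delta_e\}$ and $d_{e'}=|\mu_e-\mu_{e'}|$. Suppose a step on $e$ uses the read pair $e'$ and samples an interval of width $\omega$. Then $\omega>\epsilon\gamma$ and $\omega>\epsilon(d_{e'}-2\omega)$, so
$$\omega>\epsilon\max\{\gamma,d_{e'}/3\}.\tag{8}$$
After $s\ge1$ samples the width is at most $\sqrt{8\ell/s}$. Leaving aside first samples, the steps on $e$ therefore sample $e'$ at most $72\ell\epsilon^{-2}\max\{\gamma,d_{e'}\}^{-2}$ times. They sample $e$ itself at most $72\ell\epsilon^{-2}D^{-2}$ times. At most two first samples are charged to $e$: its own, and that of its agent's earliest read pair.

Suppose two read pairs $e'$ and $e''$ are both sampled on behalf of $e$, with $e''$ sampled later. At that moment they are resolved against each other, so $|I_{e''}|\le\epsilon\max\{\gamma,|\mu_{e'}-\mu_{e''}|\}$. Combining this with (8) gives
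$$|\mu_{e'}-\mu_{e''}|>\max\{\gamma,d_{e''}/3\}.$$
On either side of $\mu_e$, the sorted distances of the sampled read pairs thus satisfy $d_1\ge\Delta_e$, $d_2>\gamma$ and $d_{j+1}>\frac43d_j$. It follows that
$$\sum_j\max\{\gamma,d_j\}^{-2}\le\Big(1+\frac{16}7\Big)D^{-2}\le4D^{-2}.$$
Adding the two sides and $e$ itself gives $c_e\le2+9\cdot72\,\ell\epsilon^{-2}D^{-2}$. ∎

*Proof of Lemma 4.* Substituting $w_0=2/\rho^2$ shows that, for nonempty $\mathbf g$,
$$t(\mathbf g)=\min_{0<\rho<\min_jg_j}\Big\{\frac2{\rho^2}+\sum_j\frac2{g_j^2-\rho^2}\Big\}.$$
The objective is strictly convex in $\rho^2$. Its minimizer $\rho(\mathbf g)$ is the unique root in this range of
$$\sum_j\big(g_j^2/\rho^2-1\big)^{-2}=1,$$
whose left side increases with $\rho$. Appending a gap therefore lowers the root. Adding $\delta$ to every gap raises the root by at most $\delta$, because $1<(g_j+\delta)/(\rho+\delta)\le g_j/\rho$. Hence, for every $y>0$,
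$$\rho(\mathbf g',y+\delta)\le\rho(\mathbf g,y)+\delta.\tag{9}$$

Let $\psi(y,\rho)=4y/(y^2-\rho^2)^2$. The envelope theorem gives $\partial_yt(\mathbf g,y)=-\psi(y,\rho(\mathbf g,y))$. Also $t(\mathbf g,y)\to t(\mathbf g)$ as $y\to\infty$, including when $\mathbf g$ is empty. Thus
$$t(\mathbf g,x)-t(\mathbf g)=\int_x^\infty\psi\big(y,\rho(\mathbf g,y)\big)\,dy,$$
$$t(\mathbf g',x+\delta)-t(\mathbf g')=\int_x^\infty\psi\big(y+\delta,\rho(\mathbf g',y+\delta)\big)\,dy.$$
For $0<\rho<y$, the function $\psi$ increases with $\rho$. Moreover,
$$\frac{\psi(y+\delta,\rho+\delta)}{\psi(y,\rho)}=\frac{1+\delta/y}{\big(1+2\delta/(y+\rho)\big)^2}\le1.$$
Together with (9), this shows that the second integrand is at most the first. ∎
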